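# An elementary proof of asymptotic normality for Lopuhaä's estimator of multivariate location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lopuhaä (1992) studied location $M$-estimators computed after standardizing the data by a preliminary covariance estimator, for an unbounded loss whose derivative is continuous and unimodal on $[0,\infty)$. He proved asymptotic normality when the covariance estimator is consistent, the distribution is symmetric about the unique minimizer of the expected loss, and the location derivative of the expected score is continuous and nonsingular at the limit. We give a self-contained proof that uses no Vapnik–Chervonenkis theory, covering numbers or exponential inequalities. These are replaced by two short inductions, one with medians and one with variances. The original bounded variation condition on the weight function is not needed. Short proofs of the results on the breakdown point and the influence function are included.

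*AMS subject classifications.* 62F35, 62H12.

*Key words and phrases.* Multivariate location, asymptotic normality, maximal inequality, breakdown point.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a distribution $P$ on $\mathbb R^p$ that is symmetric about an unknown point $\mu$. The standard example is an elliptical density

$$
(\det\Sigma)^{-1/2}f\big(\|\Sigma^{-1/2}(x-\mu)\|\big). \tag{1.1}
$$

To estimate $\mu$, Lopuhaä (1992) first computes an affine equivariant covariance estimator $C_n$, and then a location $M$-estimator $t_n$ in the metric given by $C_n$. The breakdown point of $t_n$ is at least that of $C_n$. His main result, Theorem 3.2, says that under regularity conditions $\sqrt n(t_n-\mu)$ has the normal limit it would have if the limit of $C_n$ were known, however slowly $C_n$ converges.

The difficulty is to show that the estimated parameters may be replaced by their limits in the centered empirical score. The loss need not be convex, its derivative need not satisfy any Hölder condition, and $P$ need not have a density or moments. A Taylor expansion of the score is therefore not available.

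The original proof shows that several classes of graphs have polynomial discrimination [Nolan and Pollard (1987)]. It then invokes the covering number bound, uniform strong law and equicontinuity lemma of Pollard (1984), the last of which is proved by chaining. The estimator has since been extended to linear models [Lopuhaä (2023)], and polynomial discrimination remains the tool for the related $S$-estimators [Lopuhaä, Gares and Ruiz-Gazen (2022)]. The shortest alternative that we know is to quote the Donsker theorem for Vapnik–Chervonenkis subgraph classes [van der Vaart and Wellner (1996)]. That theorem again rests on a combinatorial count, an entropy bound and chaining.

Our proof replaces this theory by three observations.

1. Any $m$ points in $\mathbb R^k$ contain $N=N_k$ groups of at least $m/N$ points such that no halfspace cuts all the groups.
2. Removing an uncut group reduces a random signed sum over a halfspace to the same problem on fewer points. Induction and a variance bound show that the largest such sum has mean $O(\sqrt m)$.
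3. The score is a mixture of indicators of sets defined by three quadratic inequalities, and almost all of these indicators are locally constant in the parameter.

Beyond basic calculus and measure-theoretic probability, we use only the ordinary strong law and central limit theorem. The constants are very large and the method is not offered for general Vapnik–Chervonenkis classes, but neither limitation affects the theorem.

Several ingredients are borrowed. The first observation is a weak form of the partition theorem of Yao and Yao (1985). We prove it by the pairing device of Megiddo (1984), stated for points instead of hyperplanes. Combining such partitions with the linearization of polynomials is familiar in geometry [Alon, Pach, Pinchasi, Radoičić and Sharir (2005)], and related properties of halfspaces give bounds on bracketing numbers [Braverman, Kol, Moran and Saxena (2019), Haghtalab, Roughgarden and Shetty (2020)]. The second observation resembles the bisection proofs of maximal inequalities for partial sums [Móricz (1976)], although we have not seen it in this form. Symmetrization and the representation of monotone functions as mixtures of indicators are standard. The near subadditivity of the loss in Section 2 comes from Huber (1984) and Lopuhaä (1992). Consistency is deduced from weak continuity, as Lopuhaä (2023) does for bounded losses. The final linearization of the score equation is the one in Lopuhaä (1992).

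Section 2 defines the estimator and proves existence and continuity. Section 3 proves the main theorem. Section 4, which is not needed for that theorem, treats robustness. The theorems in Sections 3 and 4 are numbered like their counterparts in Lopuhaä (1992).

## 2. Definition

The following condition on the loss $\rho:\mathbb R\to[0,\infty)$ is in force throughout.

**(R)** The function $\rho$ is even and unbounded, with $\rho(0)=0$. Its derivative $\psi$ is continuous, is nonnegative on $[0,\infty)$, and for some $y_0>0$ is nondecreasing on $(0,y_0)$ and nonincreasing on $(y_0,\infty)$.

This is Lopuhaä's condition (R) without the requirement that $u(y)=\psi(y)/y$ be continuous at zero. It gives $\psi(0)=0$ and $0\le\psi\le L:=\psi(y_0)$ on $[0,\infty)$.

Let $\Theta$ be the set of pairs $\theta=(t,C)$, where $t\in\mathbb R^p$ and $C$ is a positive definite symmetric $p\times p$ matrix, with the Euclidean distance on the entries. Write $\lambda_1(C)$ and $\lambda_p(C)$ for the largest and smallest eigenvalues, and put $\|z\|_C=(z^TC^{-1}z)^{1/2}$. With $d=d(x;\theta)=\|x-t\|_C$, define

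$$
h(x;\theta)=\rho(d)-\rho(\|x\|_C),\qquad g(x;\theta)=\psi(d)\,\frac{x-t}{d},
$$

where $g=0$ if $x=t$. We have

$$
|h(x;\theta)|\le L\|t\|_C,\qquad \|g(x;\theta)\|\le\lambda_1(C)^{1/2}\psi(d). \tag{2.1}
$$

Both functions are continuous in $(x,\theta)$, and they are bounded when $\theta$ stays in a compact subset of $\Theta$. We write $Q\phi=\int\phi\,dQ$, and $P_n$ denotes the empirical distribution.

**Definition 2.1** [Lopuhaä (1992)]. Let $C_n$ be a positive definite covariance estimator with corresponding functional $C(\cdot)$. The estimator $t_n$ is any minimizer of $t\mapsto P_nh(\cdot\,;t,C_n)$, and $t(P)$ is any minimizer of $t\mapsto Ph(\cdot\,;t,C(P))$.

The gradient of $h$ with respect to $t$ is $-C^{-1}g$, also at $t=x$. It is bounded, so we may differentiate under the integral. Hence, for any distribution $Q$, a minimizer $t$ of $Qh(\cdot\,;t,C)$ satisfies

$$
Qg(\cdot\,;t,C)=0. \tag{2.2}
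$$

**Lemma 2.1.** *Let $q>1/2$ and $r<\infty$, and let $\mathcal K$ be a compact set of positive definite matrices. There is an $R<\infty$ such that, whenever $C\in\mathcal K$ and $Q\{\|x\|\le r\}\ge q$, the function $t\mapsto Qh(\cdot\,;t,C)$ attains its minimum and all its minimizers satisfy $\|t\|\le R$.*

*Proof.* For $a,b\ge0$,

$$
\rho(a+b)-\rho(a)-\rho(b)=\int_0^b\{\psi(a+s)-\psi(s)\}\,ds\le Ly_0,
$$

because the integrand is at most $L$ and is nonpositive for $s>y_0$. Since $\rho$ is nondecreasing on $[0,\infty)$, the triangle inequality gives both

$$
h(x;\theta)\ge\rho(\|t\|_C)-2\rho(\|x\|_C)-Ly_0
\quad\text{and}\quad
h(x;\theta)\ge-\rho(\|t\|_C)-Ly_0 .
$$

Use the first bound for $\|x\|\le r$ and the second elsewhere. Then

$$
Qh(\cdot\,;t,C)\ge(2q-1)\rho(\|t\|_C)-2\rho\big(r\lambda_p(C)^{-1/2}\big)-Ly_0 .
$$

For a suitable $R$, the right side is positive whenever $\|t\|>R$ and $C\in\mathcal K$. The left side is continuous in $t$ and vanishes at $t=0$. □

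In particular, $t_n$ and $t(P)$ exist.

**Theorem 2.1** (Continuity). *Let $Q_n\to P$ weakly, let $C_n\to C_0$ be nonrandom positive definite matrices, and let $t_n$ minimize $Q_nh(\cdot\,;t,C_n)$. If $\mu$ is the only minimizer of $Ph(\cdot\,;t,C_0)$, then $t_n\to\mu$.*

*Proof.* The sequence $Q_n$ is tight, so $t_n$ is bounded by Lemma 2.1. Consider a subsequence along which $t_n\to t^*$. The functions $h(\cdot\,;t_n,C_n)$ are uniformly bounded and converge to $h(\cdot\,;t^*,C_0)$ uniformly on compact sets. The same holds with $\mu$ in place of $t_n$ and $t^*$. By tightness and weak convergence,

$$
Ph(\cdot\,;t^*,C_0)=\lim Q_nh(\cdot\,;t_n,C_n)\le\lim Q_nh(\cdot\,;\mu,C_n)=Ph(\cdot\,;\mu,C_0).
$$

Hence $t^*=\mu$. □

## 3. Asymptotic normality

In this section $X_1,X_2,\dots$ are independent with distribution $P$, and estimators are taken to be measurable. Equivariance of $C_n$ is not used.

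**Theorem 3.1** (Consistency). *Suppose that $t(P)$ is unique. If $C_n\to C(P)$ almost surely, or in probability, then $t_n\to t(P)$ in the same sense.*

*Proof.* Apply the strong law to the countably many finite unions of open rational boxes. It follows that almost surely $\liminf P_n(U)\ge P(U)$ for all open sets $U$, that is, $P_n\to P$ weakly. Theorem 2.1 gives the almost sure statement. The other statement follows by passing to subsequences along which $C_n$ converges almost surely. □

Say that a class $\mathcal A$ of sets has *order* $N$ if the following holds. For every finite family of points $(x_i)_{i\in I}$, repetitions allowed, there are *groups* $I_1,\dots,I_N\subset I$, each with at least $|I|/N$ elements, such that for every $A\in\mathcal A$ the function $i\mapsto1_A(x_i)$ is constant on at least one group. The groups may overlap or coincide.

Groups can be formed in two stages. Take classes $\mathcal A$ and $\mathcal A'$ of orders $N$ and $N'$, and families $(x_i)$ and $(x_i')$ indexed by the same set $I$. Form the groups for the first class, and within each of them form the groups for the second. This gives $NN'$ groups of size at least $|I|/(NN')$. For any $A\in\mathcal A$ and $A'\in\mathcal A'$, both $1_A(x_i)$ and $1_{A'}(x_i')$ are constant on one of them. In particular, the class of intersections $A\cap A'$ has order $NN'$.

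**Lemma 3.1.** *The class of sets $\{\ell>0\}$, with $\ell$ an affine function on $\mathbb R^k$, has order $N_k$, where $N_0=1$ and $N_k=2N_{k-1}^2$.*

*Proof.* The case $k=0$ is trivial. Given $m$ points in $\mathbb R^k$, translate them so that zero is a median of their last coordinates. Let $H$ be the hyperplane on which the last coordinate vanishes, and let $e_k$ be the last unit vector. The numbers $m_+$ and $m_-$ of points strictly above and below $H$ are at most $m/2$.

Pair each point on $H$ with itself, and match points above $H$ with points below $H$ until one side is exhausted. This gives $m-\max(m_+,m_-)\ge m/2$ disjoint pairs. The upper and lower ends of each pair can be written as

$$
z^\pm=a\pm\alpha^\pm b,\qquad a\in H,\quad b\in H+e_k,\quad \alpha^\pm\ge0 .
$$

For a point paired with itself, take $\alpha^\pm=0$ and $b=e_k$.

Both $H$ and $H+e_k$ are copies of $\mathbb R^{k-1}$. Apply the induction hypothesis in two stages, first to the $a$'s and then to the $b$'s. We get $N_{k-1}^2$ groups of at least $m/N_k$ pairs. Each supplies two groups of points, namely its upper ends and its lower ends.

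Let $\ell$ be affine with linear part $\ell_0$. On some group of pairs, the indicators of $\ell(a)>0$ and of $\ell_0(b)>0$ are both constant. Since

$$
\ell(z^\pm)=\ell(a)\pm\alpha^\pm\ell_0(b),
$$

one of its two groups of ends satisfies $\ell(z)\ge\ell(a)$ throughout, and the other satisfies $\ell(z)\le\ell(a)$ throughout. If the values $\ell(a)$ are positive, the first lies inside $\{\ell>0\}$. Otherwise the second lies outside it. □

**Lemma 3.2.** *Let $\mathcal A$ be a countable class of Borel subsets of $\mathbb R^p$ that has order $N$. For every Borel set $D$ and every $n$,*

$$
E\sup_{A\in\mathcal A}\sqrt n\,\big|(P_n-P)(A\cap D)\big|\le8N^{3/2}P(D)^{1/2}.
$$

*Proof.* Let $\varepsilon_i$ be independent fair signs. For fixed points $x_i$, put

$$
Z(I)=\max_{A\in\mathcal A}\Big|\sum_{i\in I}\varepsilon_i1_A(x_i)\Big| .
$$

We show by induction on $m=|I|$ that

$$
EZ(I)\le K\sqrt m,\qquad K=4N^{3/2}. \tag{3.1}
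$$

This is clear for $m=0$. For $m\ge1$, take the groups $I_1,\dots,I_N$, which are nonempty. Every $A$ contains all or none of the points in some group, so

$$
Z(I)\le\max_{j\le N}Y_j,\qquad Y_j=\Big|\sum_{i\in I_j}\varepsilon_i\Big|+Z(I\setminus I_j).
$$

The induction hypothesis and $\sqrt{1-1/N}\le1-1/(2N)$ give

$$
EY_j\le\sqrt m+K\sqrt m\Big(1-\frac1{2N}\Big)\le K\sqrt m-\sqrt{Nm}.
$$

Changing one sign changes $Y_j$ by at most 2. Revealing the signs one at a time therefore writes $Y_j-EY_j$ as a sum of $m$ martingale differences bounded by 1. These are orthogonal, so $\operatorname{Var}Y_j\le m$. Consequently

$$
E\max_jY_j\le\max_jEY_j+\Big(\sum_j\operatorname{Var}Y_j\Big)^{1/2}\le K\sqrt m,
$$

which proves (3.1).

Now let $X_1',\dots,X_n'$ be an independent copy of the sample, take the signs independent of both samples, and let $\phi$ range over the functions $1_{A\cap D}$. By Jensen's inequality and the exchangeability of $X_i$ and $X_i'$,

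$$
E\sup_\phi n|(P_n-P)\phi|
\le E\sup_\phi\Big|\sum_i\varepsilon_i\{\phi(X_i)-\phi(X_i')\}\Big|
\le2E\sup_\phi\Big|\sum_i\varepsilon_i\phi(X_i)\Big| .
$$

Given the sample, the last supremum is $Z(I)$ with $I=\{i\le n:X_i\in D\}$. Apply (3.1) and $E|I|^{1/2}\le(nP(D))^{1/2}$. □

The next lemma allows the estimated parameters to be replaced by their limits. It holds for every $P$.

**Lemma 3.3.** *If random elements $\theta_n$ of $\Theta$ converge in probability to a fixed $\theta_0=(t_0,C_0)\in\Theta$, then*

$$
\sqrt n\,(P_n-P)\{g(\cdot\,;\theta_n)-g(\cdot\,;\theta_0)\}=o_P(1).
$$

*Proof.* It is enough to treat the positive or negative part $\phi$ of one coordinate of $g$. Thus $\phi=\psi(d)w^+/d$, where $w=w(x;\theta)$ is $x_j-t_j$ or $t_j-x_j$. For $\theta$ within distance 1 of $\theta_0$ we have $w\le\kappa d$, with $\kappa=(\lambda_1(C_0)+1)^{1/2}$.

Let $\nu$ be the signed measure $d\psi(s)\,dv$ on $(0,\infty)\times(0,\kappa)$. By (R), its total variation is at most $2L\kappa$. For $\theta$ as above,

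$$
\phi(x;\theta)=\int1_{A_{s,v}(\theta)}(x)\,d\nu(s,v),
\qquad A_{s,v}(\theta)=\{x:d>s,\ w>vd\}. \tag{3.2}
$$

Indeed, for $d>0$ the integral over $s$ gives $\psi(d)$ and the integral over $v$ gives $w^+/d$. For $d=0$ both sides vanish.

The set $A_{s,v}(\theta)$ is described by the three inequalities

$$
d^2-s^2>0,\qquad w>0,\qquad w^2-v^2d^2>0 .
$$

Each left side is an affine function of $(x,xx^T)\in\mathbb R^{p+p^2}$. By Lemma 3.1 and the rule for intersections, the class of these sets has order $N=N_{p+p^2}^3$.

For $0<\delta<1$, let $T_\delta$ consist of $\theta_0$ and all $\theta\in\Theta$ with rational entries and $\|\theta-\theta_0\|<\delta$. Let $D_\delta(s,v)$ be the set of $x$ that belong to $A_{s,v}(\theta)$ for some but not all $\theta\in T_\delta$. Since $T_\delta$ is countable, this condition is jointly measurable in $(x,s,v)$. The sets $A_{s,v}(\theta)$, $\theta\in T_\delta$, agree outside $D_\delta(s,v)$. Hence (3.2), Fubini's theorem and Lemma 3.2 give

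$$
E\sup_{\theta\in T_\delta}\sqrt n\,\big|(P_n-P)\{\phi(\cdot\,;\theta)-\phi(\cdot\,;\theta_0)\}\big|
\le16N^{3/2}\int P\big(D_\delta(s,v)\big)^{1/2}\,d|\nu|(s,v). \tag{3.3}
$$

Because $\phi$ is bounded and continuous, the supremum is unchanged if it is taken over all $\theta\in\Theta$ with $\|\theta-\theta_0\|<\delta$.

The right side of (3.3) does not depend on $n$, and we claim that it tends to zero with $\delta$. Fix $x$, and let $d_0$ and $w_0$ be the values of $d$ and $w$ at $\theta_0$. If $d_0=0$, then for every $(s,v)$ we have $x\notin A_{s,v}(\theta)$ for $\theta$ near $\theta_0$. If $d_0>0$, membership of $x$ in $A_{s,v}(\theta)$ is constant near $\theta_0$ unless $s=d_0$ or $v=w_0/d_0$. These two lines are $|\nu|$-null, the first because $\psi$ is continuous. So for every $x$, and $|\nu|$-almost every $(s,v)$, we have $x\notin D_\delta(s,v)$ for small $\delta$. Dominated convergence under $P\otimes|\nu|$ gives

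$$
\int P\big(D_\delta(s,v)\big)\,d|\nu|(s,v)\to0,
$$

and the claim follows from the Cauchy–Schwarz inequality.

For each $\delta$, the event $\|\theta_n-\theta_0\|<\delta$ has probability tending to one. Markov's inequality applied to (3.3) completes the proof. □

We can now prove the main theorem. Put $G(\theta)=Pg(\cdot\,;\theta)$.

**Theorem 3.2.** *Let $\rho$ satisfy* (R), *and assume the following.*

(i) *The minimizer $\mu=t(P)$ is unique, and $P$ is symmetric about $\mu$.*

(ii) *The derivative $\partial G/\partial t$ exists near $\theta_0=(\mu,C(P))$ and is continuous at $\theta_0$, and $\Lambda=(\partial G/\partial t)(\theta_0)$ is nonsingular.*

*If $C_n\to C(P)$ in probability, then*

$$
\sqrt n\,(t_n-\mu)=-\Lambda^{-1}\frac1{\sqrt n}\sum_{i=1}^ng(X_i;\theta_0)+o_P(1). \tag{3.4}
$$

*In particular, $\sqrt n(t_n-\mu)$ converges in distribution to the normal law with mean zero and covariance matrix $\Lambda^{-1}M\Lambda^{-T}$, where $M=\operatorname{Cov}g(X_1;\theta_0)$.*

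*Proof.* The function $z\mapsto g(\mu+z;\mu,C)$ is odd and bounded, so $G(\mu,C)=0$ for every $C$. By (ii) and the mean value theorem,

$$
G(t,C)=G(t,C)-G(\mu,C)=\Lambda(t-\mu)+o(\|t-\mu\|)
\quad\text{as }(t,C)\to\theta_0 . \tag{3.5}
$$

By Theorem 3.1, $\theta_n=(t_n,C_n)$ tends to $\theta_0$ in probability. Using (2.2), Lemma 3.3 and (3.5) in turn, we find

$$
\begin{aligned}
0=\sqrt n\,P_ng(\cdot\,;\theta_n)
&=\sqrt n\,G(\theta_n)+\sqrt n\,P_ng(\cdot\,;\theta_0)+o_P(1)\\
&=\Lambda\sqrt n\,(t_n-\mu)+\sqrt n\,P_ng(\cdot\,;\theta_0)+o_P\big(1+\sqrt n\,\|t_n-\mu\|\big).
\end{aligned}
$$

The vectors $g(X_i;\theta_0)$ are bounded and have mean zero. By the central limit theorem, $\sqrt nP_ng(\cdot\,;\theta_0)$ is asymptotically normal with covariance matrix $M$. As $\Lambda$ is nonsingular, the display first gives $\sqrt n(t_n-\mu)=O_P(1)$ and then gives (3.4). □

This contains Theorem 3.2 of Lopuhaä (1992), which assumes in addition that $u(y)=\psi(y)/y$ is continuous and of bounded variation and that $C_n$ converges almost surely.

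## 4. Robustness

Fix a sample $\mathbf X=(x_1,\dots,x_n)$. Following Donoho and Huber (1983), the breakdown point $\varepsilon^*(t_n,\mathbf X)$ is the least $m/n$ for which replacing $m$ points can make $\|t_n\|$ arbitrarily large. Similarly, $\varepsilon^*(C_n,\mathbf X)$ is the least $m/n$ for which replacing $m$ points can make $\lambda_1(C_n)$ or $1/\lambda_p(C_n)$ arbitrarily large. A sample at which $C_n$ is singular or undefined counts as breakdown.

**Theorem 4.1.** *Let $\rho$ satisfy* (R). *Let $C_n$ be affine equivariant, so that transforming the data by $x\mapsto Bx+b$, with $B$ nonsingular, changes $C_n$ into $BC_nB^T$. Then $\varepsilon^*(t_n,\mathbf X)\ge\varepsilon^*(C_n,\mathbf X)$.*

*Proof.* Let $m<n\varepsilon^*(C_n,\mathbf X)$. The values of $C_n$ at samples differing from $\mathbf X$ in at most $m$ places lie in a compact set $\mathcal K$ of positive definite matrices.

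We must have $m<n/2$. Otherwise, split $\mathbf X$ into parts $\mathbf X'$ and $\mathbf X''$ of at most $m$ points each. For $a>0$, both $(a\mathbf X',\mathbf X'')$ and $(\mathbf X',a^{-1}\mathbf X'')$ differ from $\mathbf X$ in at most $m$ places. Their covariance estimates differ by the factor $a^2$, so for large $a$ they cannot both lie in $\mathcal K$.

Now apply Lemma 2.1 with $q=1-m/n$ and $r=\max_i\|x_i\|$. It bounds $t_n$ over all samples with $m$ replaced points. □

For $x\in\mathbb R^p$, put $P_\varepsilon=(1-\varepsilon)P+\varepsilon\delta_x$. The influence function [Hampel (1974)] is

$$
\mathrm{IF}(x;t,P)=\lim_{\varepsilon\downarrow0}\frac{t(P_\varepsilon)-t(P)}{\varepsilon}.
$$

**Theorem 4.2.** *Assume* (R) *and conditions* (i) *and* (ii) *of Theorem 3.2. If $C(P_\varepsilon)\to C(P)$ as $\varepsilon\downarrow0$, then*

$$
\mathrm{IF}(x;t,P)=-\Lambda^{-1}g(x;\theta_0).
$$

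*Proof.* Write $t_\varepsilon=t(P_\varepsilon)$ and $\theta_\varepsilon=(t_\varepsilon,C(P_\varepsilon))$. Theorem 2.1 gives $\theta_\varepsilon\to\theta_0$. By (3.5) and (2.2),

$$
\Lambda(t_\varepsilon-\mu)+o(\|t_\varepsilon-\mu\|)=G(\theta_\varepsilon)=-\frac{\varepsilon}{1-\varepsilon}\,g(x;\theta_\varepsilon).
$$

Thus $t_\varepsilon-\mu=O(\varepsilon)$. Divide by $\varepsilon$ and use the continuity of $g$. □

By (2.1), this influence function is bounded in $x$.

## References

Alon, N., Pach, J., Pinchasi, R., Radoičić, R. and Sharir, M. (2005). Crossing patterns of semi-algebraic sets. *J. Combin. Theory Ser. A* **111** 310–326.

Braverman, M., Kol, G., Moran, S. and Saxena, R. R. (2019). Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547.

Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann* 157–184. Wadsworth, Belmont, Calif.

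Haghtalab, N., Roughgarden, T. and Shetty, A. (2020). Smoothed analysis of online and differentially private learning. arXiv:2006.10129.

Hampel, F. R. (1974). The influence curve and its role in robust estimation. *J. Amer. Statist. Assoc.* **69** 383–393.

Huber, P. J. (1984). Finite sample breakdown of $M$- and $P$-estimators. *Ann. Statist.* **12** 119–126.

Lopuhaä, H. P. (1992). Highly efficient estimators of multivariate location with high breakdown point. *Ann. Statist.* **20** 398–413.

Lopuhaä, H. P. (2023). Highly efficient estimators with high breakdown point for linear models with structured covariance matrices. arXiv:2208.00715.

Lopuhaä, H. P., Gares, V. and Ruiz-Gazen, A. (2022). S-estimation in linear models with structured covariance matrices. arXiv:2208.01939.

Megiddo, N. (1984). Linear programming in linear time when the dimension is fixed. *J. Assoc. Comput. Mach.* **31** 114–127.

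Móricz, F. (1976). Moment inequalities and the strong laws of large numbers. *Z. Wahrsch. Verw. Gebiete* **35** 299–314.

Nolan, D. and Pollard, D. (1987). $U$-processes: Rates of convergence. *Ann. Statist.* **15** 780–799.

Pollard, D. (1984). *Convergence of Stochastic Processes.* Springer, New York.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Yao, A. C. and Yao, F. F. (1985). A general approach to $d$-dimensional geometric queries. In *Proc. 17th ACM Symposium on Theory of Computing* 163–168.
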